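\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Sharp Market-Share Threshold for Full Disclosure\\
in Signalling Competition with I.I.D.\ Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist who runs a second price auction often gains by hiding information about the good. We determine how much competition is needed to remove this gain. Identical sellers, owned by competing firms, commit to signalling schemes and run auctions without reserve prices. Buyers have i.i.d.\ private valuations and choose among the sellers using symmetric strategies. For second price auctions in which each buyer visits one seller, full disclosure is an equilibrium for every distribution of valuations if and only if no firm owns more than half of the sellers. In particular, two independent sellers suffice. More generally, if each of $S$ sellers auctions $k$ units and each buyer visits $d$ sellers, the exact condition is that no firm owns more than $\min\{S/(k+1),\,S-d\}$ sellers.

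This equilibrium has at least $d/S$ of the welfare of a monopoly, and for $k=1$ it can have arbitrarily many times more. We also study the other equilibria. For independent sellers and $k=d=1$, with values in $[0,1]$, every equilibrium has per-seller welfare within $2/\sqrt S$ of full disclosure. If, in addition, buyers choose before learning their valuations and randomized schemes are allowed, every pure equilibrium has exactly the welfare of full disclosure, except when there are two sellers and two buyers.
\end{abstract}

\section{Introduction}

In Bertrand's model two firms are enough to bring prices down to cost. Sellers of advertising space have another instrument, namely what they tell the buyers about the good. It is natural to ask whether a small amount of competition also disciplines the use of this instrument.

A single seller has good reasons to hold information back. The linkage principle of Milgrom and Weber \cite{MW} favours disclosure, but it can fail when information changes the order of the bidders, as explained by Board \cite{Board}. A precisely described ad opportunity may interest just one advertiser, who then obtains it almost for free. Levin and Milgrom \cite{LM} point to this as a reason for pooling different opportunities. Emek et al.\ \cite{Emek}, Miltersen and Sheffet \cite{MS} and Badanidiyuru et al.\ \cite{BBX} study how a monopolist should pool them. Ganuza \cite{Ganuza} and Bergemann et al.\ \cite{BHMSW} find that a monopolist also withholds information when each bidder gets a separate signal about her own value.

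Polevoy, Smorodinsky and Tennenholtz \cite{PST} introduced competition into this setting. In their \emph{signalling competition}, sellers first commit to partitions of the $G$ possible variants of a good. Each buyer then picks a seller, and every seller runs a second price auction. They assume a commonly known matrix of binary valuations, and their findings are negative. Competition among $S$ sellers multiplies the monopoly's welfare by at most $1+1/S$, and it can divide it by $G$. In the bad equilibrium nobody discloses anything, because the buyers answer any deviation by sorting themselves so that the deviator is left without a second bidder.

Such sorting requires buyers to know each other's valuations and to coordinate on their identities. We study the same game under the assumptions customary for competing auctions \cite{McAfee,PS,BS}: valuations are private and i.i.d.\ across buyers, and all buyers use the same strategy. The distribution of a buyer's vector of values is arbitrary, subject to a finite mean. We also let a firm own several sellers, let each seller auction $k$ units, and let each buyer visit $d$ sellers. A known matrix with distinct rows is not a special case of this model, so our results complement those of \cite{PST}.

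Our main result, Theorem~\ref{thm:main}, is that full disclosure is an equilibrium in every such market if and only if the number $m$ of sellers owned by each firm satisfies
\begin{equation}\label{eq:threshold}
m\le \frac{S}{k+1}\qquad\text{and}\qquad m\le S-d .
\end{equation}
For second price auctions with $d=1$ this says that \emph{no firm has a majority of the market}. The result is exact in finite markets and needs no regularity assumption. Sufficiency holds against all randomized schemes, while necessity already holds for binary valuations, a uniform prior and partitions.

The number one half has a simple source. The second highest bid is not a convex function of the bids, but the sum of the two highest bids is. Hence hiding information cannot raise the expected price by more than it lowers the winner's expected value. Each dollar that the seller gains therefore costs her visitors at least two. Some visitors leave, and to first order a firm with market share $\theta$ ends up bearing a fraction $1-\theta$ of their loss. This cancels the gain when $\theta\le 1/2$. The proof must also handle large deviations, which change the composition of the visitors as well as their number. We do this by reducing the problem to an inequality in two real variables.

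The comparison with monopoly is now reversed. The full disclosure equilibrium keeps at least a fraction $d/S$ of the monopoly's welfare, whatever the number of variants, and for $k=1$ its possible gain is unbounded (Theorem~\ref{thm:compare}). Inefficient equilibria can still exist (Example~\ref{ex:bad}), and we prove two results that limit them. When $d=1$, the welfare loss in every equilibrium, pure or mixed, is bounded in terms of the square root of the Herfindahl index (Theorem~\ref{thm:all}). When $k=d=1$, sellers are independent and may randomize their signals, and buyers choose before learning their valuations, every pure equilibrium is efficient unless there are exactly two sellers and two buyers (Theorem~\ref{thm:unique}). Efficiency is always measured against the best outcome attainable with symmetric buyer strategies.

The closest positive results are due to Forand \cite{Forand} and Troncoso-Valverde \cite{TV}. Forand studies two sellers and two buyers. He shows that competition increases the provision of information, and gives conditions for full provision when sellers also commit to sale mechanisms. Troncoso-Valverde studies two second price auctioneers who release information before the bidders choose between them, and gives sufficient conditions for full release to be the unique equilibrium. The idea that competition for bidders promotes disclosure is present in both papers. We know of no earlier result that covers all distributions and all schemes, or that identifies a market-share threshold. The situation for reserve prices is different: they are competed down to cost in large markets \cite{McAfee,PS}, but not in a duopoly \cite{BS}. Competitive disclosure outside auctions is studied, for example, in \cite{GK,AW,BMSW}.

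As observed in \cite{PST}, a partition of the variants can also be read as a bundling of goods for additive buyers. In that language, bundling that is profitable for a monopolist \cite{Palfrey,Ghosh} is not profitable against rivals who sell separately, provided that \eqref{eq:threshold} holds.

\subsection{Organization}

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:spe} shows that the sellers' payoffs do not depend on which symmetric equilibrium the buyers play. Section~\ref{sec:monopoly} treats a single seller. Section~\ref{sec:competition} proves the threshold theorem and the results on other equilibria. Section~\ref{sec:compare} compares the two market structures, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

\subsection{Definitions}

A \emph{market structure} consists of $S$ identical sellers, a partition of the sellers into \emph{firms}, and integers $k\ge1$ and $1\le d\le S$. The sellers are \emph{independent} if every firm owns one seller.

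A \emph{market} consists of {\bf(1)} a finite set $G$ of variants, with a prior $p$ of full support; {\bf(2)} a number $B\ge k+1$ of buyers;\footnote{With at most $k$ buyers all prices are zero and signalling is irrelevant.} and {\bf(3)} a distribution from which each buyer independently draws a pair $(\tau,v)$. Here $v\in\mathbb{R}_{\ge0}^G$ is her valuation, with $0<\E[v\cdot p]<\infty$, and $\tau$ is what she knows when choosing sellers. The leading cases are $\tau=v$, in which she already knows her valuation, and constant $\tau$, in which she learns it only later. We also write $G$ for the number of variants.

Following \cite{KG}, we identify a \emph{signalling scheme} $\pi$ with a distribution over posteriors $q\in\Delta(G)$ whose mean is $p$. Partitions of $G$ are special schemes, and \emph{full disclosure} is the partition into singletons. The game has four stages:
\begin{enumerate}
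\item The firms simultaneously announce a scheme for each of their sellers.
\item Each buyer observes the schemes and her own $\tau$, and chooses $d$ sellers to visit.
\item Each buyer learns her $v$. Each seller's variant is drawn from $p$, independently of everything else, and her visitors see a common signal generated by her scheme.
\item Each seller sells $k$ units to her $k$ highest bidders at the $(k+1)$st highest bid. Missing bids count as zero.
\end{enumerate}
A buyer wants one unit from each seller she visits. Her utility is quasi-linear and additive across sellers. As in \cite{PST}, she uses the dominant strategy of bidding her expected value, $v\cdot q$. A firm maximizes the total expected revenue of its sellers.

A \emph{visiting rule} is a measurable function $x$ of $\tau$ with values in $[0,1]$. A number in $[0,1]$ stands for the corresponding constant rule. Once the schemes are fixed, a buyer's \emph{strategy} is a tuple $(x_1,\dots,x_S)$ of visiting rules with $\sum_s x_s=d$, where $x_s(\tau)$ is the probability of visiting $s$. Every such tuple is realized by a lottery over sets of $d$ sellers, and payoffs depend only on the tuple. Throughout the paper \emph{all buyers use the same strategy} and randomize independently.

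\subsection{Social Welfare}

For a visiting rule $x$, a posterior $q$ and a level $t\ge0$, let
\[
a_x(q,t)=\E\bigl[x(\tau)\,\one\{v\cdot q>t\}\bigr].
\]
This is the probability that a given buyer is present and bids more than $t$. It is linear in $x$. For a function $f$ of $(q,t)$ we write $\av{f}_\pi=\E_{q\sim\pi}\int_0^\infty f(q,t)\,dt$. Note that $\av{a_x}_\pi\le\E[v\cdot p]<\infty$. Define
\[
w_j(a)=\E\min\{\Bin(B,a),j\},\qquad w=w_k,\qquad r(a)=k\Pr[\Bin(B,a)>k].
\]
Differentiating the binomial distribution gives
\begin{align}
w'(a)&=B\Pr[\Bin(B-1,a)<k], & \omega(a):=-w''(a)&=a^{k-1}\kappa(a),\label{eq:w}\\
r(a)&=w(a)-aw'(a)=k\bigl(w_{k+1}(a)-w(a)\bigr), & r'(a)&=a\,\omega(a),\label{eq:r}
\end{align}
where $\kappa(a)=B(B-1)\binom{B-2}{k-1}(1-a)^{B-k-1}$. The function $\kappa$ is nonincreasing, and it is positive on $[0,1)$. Thus $w$ is strictly concave. Likewise $w_{k+1}$ is concave; it is linear if $B=k+1$.

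\begin{lemma}\label{lem:formulas}
Consider a seller with scheme $\pi$ whom the buyers visit according to $x$. The expected sum of her $j$ highest bids is $T^j_\pi(x)=\av{w_j(a_x)}_\pi$. The expected value of her allocation is $W_\pi(x)=T^k_\pi(x)$, and her expected revenue is $R_\pi(x)=\av{r(a_x)}_\pi$. A buyer who visits her according to $y$, while the others use $x$, gets expected utility $U_\pi(y;x)/B$ from her, where
\[
U_\pi(y;x)=\av{a_y\,w'(a_x)}_\pi .
\]
In particular, $W_\pi(x)=R_\pi(x)+U_\pi(x;x)$.
\end{lemma}

\begin{proof}
Given $q$, the number $N(t)$ of bids above $t$ has distribution $\Bin(B,a_x(q,t))$. The sum of the $j$ highest bids is $\int\min\{N(t),j\}\,dt$, and the revenue is $k\int\one\{N(t)>k\}\,dt$. Bids are expected values, so the first three claims follow. The utility of a visitor who bids $z$ is the length of the set of levels $t<z$ that fewer than $k$ other bids exceed. By \eqref{eq:w} its expectation is $\frac1B\int_0^z w'(a_x(q,t))\,dt$. Averaging over her type and over $q$ gives the formula for $U_\pi$. The last identity is \eqref{eq:r}.
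\end{proof}

Thus $W_\pi$ is concave, and $U_\pi(\,\cdot\,;x)$ is its derivative at $x$. This is the familiar fact that a bidder in a Vickrey auction earns her marginal contribution. For all rules $x,y$,
\begin{equation}\label{eq:tangent}
W_\pi(y)\le W_\pi(x)+U_\pi(y;x)-U_\pi(x;x)=R_\pi(x)+U_\pi(y;x).
\end{equation}
\emph{When the scheme is full disclosure we omit the subscript}, and write $T^j,W,R,U$ and $\av{\cdot}$.

\begin{lemma}\label{lem:jensen}
$T^j_\pi(x)\le T^j(x)$ for every $j$, every scheme $\pi$ and every rule $x$.
\end{lemma}

\begin{proof}
Fix the visitors and their valuations. The sum of the $j$ highest bids is a maximum of linear functions of $q$. It is therefore at most the $q$-average of its values at the vertices of $\Delta(G)$. Now take expectations and use $\E_{q\sim\pi}[q]=p$.
\end{proof}

As in \cite{PST}, the sellers share a fixed stream of goods equally, so \emph{social welfare} is the average
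\[
SW=\frac1S\sum_s W_{\pi_s}(x_s).
\]
Let $\opt=W(d/S)$. By Lemma~\ref{lem:jensen} and the concavity of $W$, we have $SW\le\opt$ for all schemes and all symmetric strategies. We call an outcome \emph{efficient} if $SW=\opt$.

\section{Symmetric Subgame Perfect Equilibria}\label{sec:spe}

Given the schemes, a \emph{buyers' equilibrium} is a strategy $x$ that is a best reply to itself:
\begin{equation}\label{eq:buyers}
\sum_s U_{\pi_s}(y_s;x_s)\le\sum_s U_{\pi_s}(x_s;x_s)\qquad\text{for every strategy }y .
\end{equation}
It is shown in \cite{PST} that welfare is a potential for the buyers' game. With i.i.d.\ buyers the potential is also concave, and this removes the need to select among buyers' equilibria.

\begin{theorem}\label{thm:potential}
For every tuple of schemes, the buyers' equilibria are exactly the maximizers of $\Phi(x)=\sum_sW_{\pi_s}(x_s)$. A maximizer exists, and each seller has the same revenue and the same welfare at all maximizers.
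\end{theorem}

\begin{proof}
Condition \eqref{eq:buyers} says that the concave function $\Phi$ has a nonpositive derivative at $x$ in every feasible direction. This proves the first claim.

The strategies form a bounded, closed and convex subset of $L^2$, so a maximizing sequence has a subsequence that converges weakly to a strategy. Along this subsequence every $a_{x_s}(q,t)$ converges. By dominated convergence the limit is a maximizer.

Let $x$ and $x'$ be two maximizers. Since $w$ is strictly concave, their midpoint would be strictly better unless $a_{x_s}=a_{x'_s}$ almost everywhere with respect to $\pi_s\times dt$, for every $s$. Lemma~\ref{lem:formulas} now gives the last claim.
\end{proof}

The firms therefore play a well-defined simultaneous game. By an \emph{equilibrium} we mean a Nash equilibrium of this game. Together with any choice of buyers' equilibria in the subgames, it forms a subgame perfect equilibrium. Mixed strategies of firms are understood to have well-defined expected revenues and welfare.

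\begin{corollary}\label{cor:uniform}
If all sellers disclose fully, then $SW=\opt$ and each seller earns $R(d/S)$.
\end{corollary}

\begin{proof}
By concavity and symmetry, the strategy $x_s=d/S$ maximizes $\Phi$.
\end{proof}

\section{Social Welfare in a Monopoly}\label{sec:monopoly}

A monopolist is visited by all buyers. She maximizes $R_\pi(1)$ and generates welfare $W_\pi(1)$, while the best possible welfare is $W(1)$. With known binary valuations and a uniform prior, every optimal partition keeps a third of the best welfare \cite{PST}. With general known valuations, some optimal scheme keeps half of it \cite{Ghosh,Emek}. No such guarantee holds for general private valuations.

\begin{theorem}\label{thm:monopoly}
Let $k=1$. For every $\varepsilon\in(0,1/4]$ there is a market with a uniform prior in which every revenue maximizing scheme $\pi$ has $W_\pi(1)\le12\varepsilon\,W(1)$. The same holds if the monopolist is restricted to partitions.
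\end{theorem}

\begin{proof}
We will choose, in this order, an integer $Y$, a number $\eta\in(0,\varepsilon]$, the number $B$ of buyers, and a multiple $G\ge2B$ of $Y$. Put $\alpha=1-\eta$, and let $Z$ satisfy $\Pr[Z>t]=\min\{1,t^{-\alpha}/B\}$. Each buyer draws a copy of $Z$ and, independently, a uniformly random variant. She values this variant at $G\min\{Z,1\}$ and all others at zero. Let $\rho$ be the expectation of the second highest of $B$ independent copies of $Z$.

Fix a posterior $q$. Let $\xi=Gq_g$ for a uniformly random $g$, so that $\E\xi=1$, and let $\mu(q)=\E\xi^\alpha\le1$. A bid is distributed as $\xi\min\{Z,1\}$, and so
\[
B\Pr[\text{bid}>t]\le t^{-\alpha}\,\E\bigl[\xi^\alpha\one\{\xi>t\}\bigr]\le\mu(q)\,t^{-\alpha}.
\]
Hence a bid is stochastically dominated by $\mu(q)^{1/\alpha}Z$, and the revenue at $q$ is at most $\mu(q)\rho$. The welfare at $q$ is at most
\begin{equation}\label{eq:monwelfare}
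1+\int_1^\infty B\Pr[\text{bid}>t]\,dt\le1+\frac{\E(\xi-\xi^\alpha)^+}{\eta}\le2+\frac{1-\mu(q)}{\eta}.
\end{equation}
The last step uses $(\xi-\xi^\alpha)^+\le\xi-\xi^\alpha+\eta$, which follows from $\xi^\alpha\le\alpha\xi+\eta$.

Next consider the partition into $Y$ equal cells, and let $\psi(z)=1-e^{-z}-ze^{-z}$. As $B\to\infty$, the Poisson limit shows that its revenue, which does not depend on $G$, and the number $\rho$ tend respectively to
\[
\int_0^Y\psi(Y^{-\eta}t^{-\alpha})\,dt\qquad\text{and}\qquad\int_0^\infty\psi(t^{-\alpha})\,dt .
\]
As $\eta\to0$ these tend to $\int_0^Y\psi(1/t)\,dt$ and $\int_0^\infty\psi(1/t)\,dt$. All the limits are justified by the dominating function $\min\{1,t^{-3/2}\}$. We can therefore choose $Y$ and then $\eta$ so that, for all large $B$, this partition earns at least $(1-\varepsilon)\rho$. An optimal scheme, or an optimal partition, must then have $\E_{q\sim\pi}\,\mu(q)\ge1-\varepsilon$. By \eqref{eq:monwelfare},
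\[
W_\pi(1)\le2+\varepsilon/\eta\le3\varepsilon/\eta .
\]

Finally, $B\,\E\min\{Z,1\}=\int_0^1\min\{B,t^{-\alpha}\}\,dt$ tends to $1/\eta$, so we may take $B$ large enough that it exceeds $1/(2\eta)$. Since $G\ge2B$, a buyer is the only one who wants her variant with probability at least $1/2$. Thus $W(1)\ge1/(4\eta)$.
\end{proof}

\section{Social Welfare in a Competition}\label{sec:competition}

\subsection{The threshold for full disclosure}

\begin{theorem}\label{thm:main}
Fix a market structure.
\begin{enumerate}
\item If every firm owns at most $\min\{S/(k+1),\,S-d\}$ sellers, then in every market full disclosure by all sellers is an equilibrium, and it is efficient.
\item Otherwise there is a market with binary valuations and a uniform prior in which some firm strictly gains by switching from full disclosure to no disclosure. This holds whatever the buyers know about their own valuations when choosing sellers.
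\end{enumerate}
\end{theorem}

The first part rests on the following inequality. In its application, $a$ and $b$ describe the demand above a given level at the deviating firm and at its rivals.

\begin{lemma}\label{lem:scalar}
If $0<\theta\le1/(k+1)$ and $a,b\in[0,1]$, then
\[
r(a)+(1-\theta)\,a\,\bigl(w'(a)-w'(b)\bigr)\le r\bigl(\theta a+(1-\theta)b\bigr).
\]
\end{lemma}

\begin{proof}
Since $\kappa$ is nonincreasing, for $0\le z_0\le z_1\le1$ we have
\begin{equation}\label{eq:omega}
z_1\bigl(\omega(z_1)-\omega(z_0)\bigr)\le\kappa(z_1)\,z_1\bigl(z_1^{k-1}-z_0^{k-1}\bigr)\le\kappa(z_1)\bigl(z_1^k-z_0^k\bigr)\le k\int_{z_0}^{z_1}\omega .
\end{equation}
Hold $c=\theta a+(1-\theta)b$ fixed, and regard $b$ as a function of $a$, with slope $-\theta/(1-\theta)$. The left side of the lemma is $f(a)=r(a)+(1-\theta)a\int_a^b\omega$. By \eqref{eq:r},
\[
f'(a)=\theta a\bigl(\omega(a)-\omega(b)\bigr)+(1-\theta)\int_a^b\omega .
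\]
Note that $k\theta\le1-\theta$. If $a>c$, then $a>b$, and \eqref{eq:omega} gives $a(\omega(a)-\omega(b))\le k\int_b^a\omega$, so $f'(a)\le0$. If $a<c$, then $a<b$, and
\[
a\bigl(\omega(b)-\omega(a)\bigr)\le\max\bigl\{0,\;b\bigl(\omega(b)-\omega(a)\bigr)\bigr\}\le k\int_a^b\omega ,
\]
so $f'(a)\ge0$. Thus $f$ is largest at $a=b=c$, where it equals $r(c)$.
\end{proof}

For a firm with market share $\theta$ we define
\begin{equation}\label{eq:Q}
Q_\pi(x)=W_\pi(x)-\theta\,U_\pi(x;x)=\bigl(1-(k+1)\theta\bigr)\,T^k_\pi(x)+k\theta\,T^{k+1}_\pi(x).
\end{equation}
The second equality follows from \eqref{eq:r}. When $\theta\le1/(k+1)$ both coefficients are nonnegative. In that case $Q_\pi$ is concave, and $Q_\pi\le Q$ by Lemma~\ref{lem:jensen}. Revenue itself has neither property in general.

\begin{lemma}\label{lem:deviation}
Let $J$ be a set of $m\ge1$ sellers, where $m$ satisfies \eqref{eq:threshold}, and let $\theta=m/S$. Suppose that the sellers outside $J$ disclose fully. Then for any schemes $(\pi_s)_{s\in J}$ and any buyers' equilibrium $x$,
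\[
\sum_{s\in J}R_{\pi_s}(x_s)\le m\,R(d/S)-\sum_{s\in J}\bigl(Q(x_s)-Q_{\pi_s}(x_s)\bigr).
\]
\end{lemma}

\begin{proof}
Replace the rule of each seller outside $J$ by the average $y$ of these rules. By concavity this does not decrease $\Phi$, so by Theorem~\ref{thm:potential} we still have a buyers' equilibrium. The rules inside $J$ are unchanged. Their average $\bar x$ satisfies
\begin{equation}\label{eq:balance}
\theta\bar x+(1-\theta)y=d/S .
\end{equation}

Fix $s\in J$. A buyer may stop visiting $s$, and instead visit each seller outside $J$ with probability $y+x_s/(S-m)$. This is feasible because $(S-m)y+x_s\le d\le S-m$. It is not profitable, so
\[
U_{\pi_s}(x_s;x_s)\ge U(x_s;y).
\]
Consequently
\[
R_{\pi_s}(x_s)=Q_{\pi_s}(x_s)-(1-\theta)\,U_{\pi_s}(x_s;x_s)\le Q_{\pi_s}(x_s)-(1-\theta)\,U(x_s;y).
\]
Add $Q(x_s)-Q_{\pi_s}(x_s)$ to both sides and average over $J$. Since $Q$ is concave and $U(\,\cdot\,;y)$ is linear, we obtain
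\begin{align*}
\frac1m\sum_{s\in J}\bigl(R_{\pi_s}(x_s)+Q(x_s)-Q_{\pi_s}(x_s)\bigr)
&\le Q(\bar x)-(1-\theta)\,U(\bar x;y)\\
&=\av{r(a_{\bar x})+(1-\theta)\,a_{\bar x}\bigl(w'(a_{\bar x})-w'(a_y)\bigr)}\\
&\le\av{r\bigl(\theta a_{\bar x}+(1-\theta)a_y\bigr)}=R(d/S).
\end{align*}
The last line uses Lemma~\ref{lem:scalar} at every variant and level, and then \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under full disclosure a firm with $m$ sellers earns $mR(d/S)$, and the outcome is efficient (Corollary~\ref{cor:uniform}). By Lemma~\ref{lem:deviation} and the inequality $Q_\pi\le Q$, no deviation earns more. This proves the first part.

For the second part, consider a firm with $m$ sellers that violates \eqref{eq:threshold}. Let $B=k+1$, let the prior be uniform, and let the firm disclose nothing at any of its sellers.

{\bf Case 1: $m>S-d$.} Let each buyer value one uniformly random variant at $1$, and the others at $0$. Under full disclosure a seller earns money only if all buyers want the realized variant, so the firm earns at most $mk/G^{k+1}$. After the deviation every bid at the firm is $1/G$. Each buyer must visit at least one of the firm's sellers, so one of these sellers is visited by each buyer with probability at least $1/m$. That seller earns at least $k/(Gm^{k+1})$, which exceeds $mk/G^{k+1}$ for large $G$.

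{\bf Case 2: $m\le S-d$ and $\theta=m/S>1/(k+1)$.} Let each buyer value one uniformly random variant at $0$, and the others at $1$. Put $\beta=1-1/G$. Suppose that buyers visit each of the firm's sellers with constant probability $x$, and each other seller with constant probability $y$. Whatever her valuation, a buyer gets $\beta(1-x^k)$ from a visit to the firm and $\beta(1-(\beta y)^k)$ from a visit elsewhere. Hence
\[
y=\frac{d/S}{1-\theta/G},\qquad x=\beta y
\]
is a buyers' equilibrium. It is feasible, since $mx+(S-m)y=d$ and $d/S\le1-\theta$. Each of the firm's sellers now earns $k\beta x^{k+1}$, against $k(\beta d/S)^{k+1}$ before the deviation. The ratio is
\[
\frac{1-1/G}{(1-\theta/G)^{k+1}}=1+\frac{(k+1)\theta-1}{G}+O(G^{-2}),
\]
which exceeds $1$ for large $G$.
\end{proof}

Lemma~\ref{lem:deviation} does not require $J$ to be a single firm. It also shows that no cartel whose size satisfies \eqref{eq:threshold} can increase its joint revenue.

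\begin{remark}
The first part of the theorem extends in two directions.

(i) In a VCG position auction with $k$ slots and common nonincreasing click rates, welfare, revenue and utilities are a fixed nonnegative combination of those of the $j$-unit auctions with $j\le k$. Lemma~\ref{lem:scalar} and both properties of $Q$ hold for each such $j$, and they are preserved by nonnegative combinations. So the same threshold is sufficient.

(ii) Let $d=1$, and suppose that a buyer learns about $v$ in the third stage only through a private signal designed by the seller, as in \cite{Ganuza,BHMSW}. The seller applies the same experiment independently to every visitor, and full disclosure includes revealing $v$. Given $q$, the pairs $(\tau,\text{bid})$ are still i.i.d., which gives Lemma~\ref{lem:formulas}. The vector of bids is still a conditional expectation of the vector of values, which gives Lemma~\ref{lem:jensen}. The proof used nothing else about the schemes.
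\end{remark}

\subsection{When every pure equilibrium is efficient}

Advertisers may choose an exchange long before they know the campaigns they will run there. In that case competition also eliminates the inefficient pure equilibria, including the asymmetric ones. A pure strategy here is a single scheme, whose signal may be random.

\begin{theorem}\label{thm:unique}
Let $k=d=1$, let there be $S\ge2$ independent sellers who may use all schemes, and let $\tau$ be constant. Unless $S=B=2$, every pure equilibrium is efficient.
\end{theorem}

In this setting a visiting rule is a number $x$, the function $W_\pi$ is a polynomial, and
\begin{equation}\label{eq:onedim}
U_\pi(y;x)=yW_\pi'(x),\qquad R_\pi(x)=W_\pi(x)-xW'_\pi(x).
\end{equation}
By \eqref{eq:w}, $W''_\pi<0$ on $[0,1)$, and $W'_\pi(0)=B\,\E[v\cdot p]$ for every $\pi$. For a given scheme let $D_j=T^j-T^j_\pi\ge0$. We say that the scheme \emph{withholds} if $D_1$ is not identically zero. Since $R_\pi=T^2_\pi-T^1_\pi$, equation \eqref{eq:onedim} gives
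\begin{equation}\label{eq:elastic}
xD_1'(x)=2D_1(x)-D_2(x).
\end{equation}

\begin{lemma}\label{lem:strict}
If $\pi$ withholds, then $D_1>0$ on $(0,1)$. If also $B\ge3$, then $D_2>0$ on $(0,1)$.
\end{lemma}

\begin{proof}
Conditioning on the number of visitors, we have $D_j(x)=\sum_n\binom Bn x^n(1-x)^{B-n}D_{j,n}$, where $D_{j,n}\ge0$ is the expected gap in the proof of Lemma~\ref{lem:jensen} for $n$ visitors. This proves the first claim. For the second it suffices to show that $D_{2,3}>0$.

Say that two valuations \emph{cross} at $q$ if each is strictly larger than the other at some variant in the support of $q$. If no two valuations in the support of the distribution cross at $q$, then some visitor has the highest value at all these variants at once, and nothing is lost at $q$. As $\pi$ withholds, there is a set of posteriors of positive probability at each of which two valuations $v,v'$ in the support cross.

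Fix such a $q$, and take three visitors with valuations $v,v,v'$. The sum of the two highest bids is the sum of all bids minus the lowest. Its gap at $q$ is therefore
\[
\min\{v\cdot q,\;v'\cdot q\}-\sum_g q_g\min\{v_g,v'_g\}>0 .
\]
The gap is nonnegative and continuous in the three valuations, and every neighbourhood of $(v,v,v')$ has positive probability. Hence $D_{2,3}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $(\pi_s)$ be a pure equilibrium, with buyers' equilibrium $x$. A seller with no visitors would offer strictly more utility than a visited one. So all $x_s$ lie in $(0,1)$, and the numbers $W'_{\pi_s}(x_s)$ have a common value $u$. Put
\[
h_s=-1/W''_{\pi_s}(x_s)>0,\qquad\lambda_s=h_s\Big/\sum_ih_i .
\]

Suppose that seller $s$ withholds, and let $D_1,D_2$ refer to her scheme. Let her switch to disclosing fully with probability $\varepsilon$ and using $\pi_s$ otherwise. Her welfare function becomes $W_{\pi_s}+\varepsilon D_1$. By the implicit function theorem, the buyers' equilibrium and $u$ are differentiable in $\varepsilon$ at $0$. Their derivatives satisfy
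\[
\dot x_s=h_s\bigl(D_1'(x_s)-\dot u\bigr),\qquad\dot x_i=-h_i\dot u\quad(i\ne s),\qquad\sum_i\dot x_i=0 .
\]
Hence $\dot u=\lambda_sD_1'(x_s)$. Her revenue is $W_{\pi_s}(x_s)+\varepsilon D_1(x_s)-x_su$, and by \eqref{eq:elastic} its derivative is
\[
D_1(x_s)-x_s\dot u=(1-2\lambda_s)D_1(x_s)+\lambda_sD_2(x_s).
\]
In equilibrium this is not positive. By Lemma~\ref{lem:strict} we get $\lambda_s\ge1/2$, with strict inequality if $B\ge3$. The $\lambda_i$ are positive and sum to one, so two sellers can withhold only if $S=B=2$.

It remains to exclude a single withholding seller $s$. All the others then have $W_{\pi_i}=W$. By \eqref{eq:onedim} we may replace their schemes by full disclosure without changing any payoff, whatever $s$ does. Lemma~\ref{lem:deviation}, with $\theta=1/S$, and \eqref{eq:Q} give
\[
R_{\pi_s}(x_s)\le R(1/S)-\Bigl(1-\frac2S\Bigr)D_1(x_s)-\frac1S\,D_2(x_s)<R(1/S),
\]
because $S\ge3$ or $B\ge3$. She would earn $R(1/S)$ by disclosing fully, a contradiction. So $W_{\pi_s}=W$ for all $s$, and $SW=\opt$.
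\end{proof}

The exception is needed. If $S=B=2$, then $W_\pi(x)=2\E[v\cdot p]\,x-c_\pi x^2$ for some $c_\pi>0$. A seller with coefficient $c$, facing a rival with coefficient $c'$, earns $c\,(c'/(c+c'))^2$. This is largest at $c=c'$, so every symmetric profile is an equilibrium.

The assumption on timing is needed as well, for any number of sellers.

\begin{example}\label{ex:bad}
Take $S\ge2$ independent sellers, $k=d=1$, $B=2$, $\tau=v$ and two equally likely variants. With probability $1-S^{-2}$ a buyer is a generalist, with valuation $(1,1)$. Otherwise she is a specialist, with valuation $(2,0)$ or $(0,2)$, each equally likely. If nobody discloses anything, all bids are $1$ and each seller earns $S^{-2}$. The outcome is inefficient. We claim that it is an equilibrium.

Let a seller deviate to $\pi$, and put $\gamma=\E_{q\sim\pi}|2q_1-1|\le1$. Let $f$ be the probability that a given buyer is a generalist who visits her. Let $\ell\le S^{-2}$ be the corresponding probability for specialists, and put $X=f+\ell$. The expected minimum of a generalist's bid and a specialist's bid is $1-\gamma/2$. So her revenue is at most
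\[
X^2-\gamma f\ell=X(X-\gamma\ell)+\gamma\ell^2 .
\]
If $f=0$, this is at most $S^{-4}$. If $f>0$, a generalist weakly prefers her to the least visited rival, so $X-\gamma\ell/2\le(1-X)/(S-1)$. That is, $SX\le1+(S-1)\gamma\ell/2$. Her revenue is then at most
\[
\frac{\bigl(1+\frac{S-1}{2}\gamma\ell\bigr)\bigl(1-\frac{S+1}{2}\gamma\ell\bigr)}{S^2}+\gamma\ell^2\le\frac1{S^2}-\gamma\ell\Bigl(\frac1{S^2}-\ell\Bigr)\le\frac1{S^2}.
\]
\end{example}

\subsection{A bound for all equilibria}

When each buyer visits one seller, the loss in any equilibrium is controlled by the concentration of the market. Let $H=\sum_J(|J|/S)^2$, where the sum is over firms, be the Herfindahl index.

\begin{theorem}\label{thm:all}
Let $d=1$, and let the sellers choose from any family of schemes that contains full disclosure, such as the partitions. In every equilibrium, pure or mixed, the expected welfare satisfies
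\[
\opt-SW\le\frac{H}{\delta}\,W(1)+\frac{(k+1)\delta}{2}\,SW\qquad\text{for all }\delta\in(0,1].
\]
In particular, $\opt-SW\le\sqrt{2(k+1)H}\;W(1)$.
\end{theorem}

For independent second price sellers and values in $[0,1]$, the loss is thus at most $2/\sqrt S$, regardless of the numbers of variants and buyers. As in smoothness arguments \cite{Roughgarden}, we add up the effects of one deviation per firm. The difficulty is that a deviation changes the buyers' behaviour at all sellers. We control this by comparing with a market from which a fraction $\delta$ of the visits has been removed.

\begin{lemma}\label{lem:thin}
For every $\pi$, $x$ and $\delta\in(0,1]$,
\[
W_\pi\bigl((1-\delta)x\bigr)\ge W_\pi(x)-\delta\,U_\pi(x;x)-\tfrac{k+1}{2}\,\delta^2R_\pi(x).
\]
\end{lemma}

\begin{proof}
Let $a\in(0,1]$ and $c=(1-\delta)a$. By Taylor's formula,
\[
w(a)-\delta aw'(a)-w(c)=\int_c^a(z-c)\,\omega(z)\,dz .
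\]
Divided by $r(a)=\int_0^az^k\kappa(z)\,dz$, this is the mean of the nondecreasing function $(1-c/z)^+$ under the density proportional to $z^k\kappa(z)$ on $[0,a]$. Since $\kappa$ is nonincreasing, Chebyshev's integral inequality bounds it by the mean under the density proportional to $z^k$, which is
\[
(k+1)\int_{1-\delta}^1(z-1+\delta)\,z^{k-1}\,dz\le\tfrac{k+1}{2}\,\delta^2 .
\]
Apply this with $a=a_x(q,t)$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix schemes $(\pi_s)$ and a buyers' equilibrium $x$. Let $\mathcal R$ be the total revenue, $\mathcal U$ the total utility of the buyers, and $\mathcal W=\mathcal R+\mathcal U$. Let a firm $J$ with $m$ sellers switch to full disclosure, and mark the resulting quantities by primes.

First, a buyer can always go to a given $s\in J$, so $U(1;x'_s)\le\mathcal U'$. By \eqref{eq:tangent},
\begin{equation}\label{eq:devrev}
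R(x'_s)\ge W(1/S)-U(1/S;x'_s)\ge\opt-\mathcal U'/S .
\end{equation}

Second, the sellers in $J$ contribute at most $mW(1)$ to $\mathcal W'$. The others contribute at most $\sum_sW_{\pi_s}(x'_s)$, which is at most $\mathcal W$ by Theorem~\ref{thm:potential}. So $\mathcal W'\le\mathcal W+mW(1)$.

Third, we apply in turn Lemma~\ref{lem:thin}, Lemma~\ref{lem:jensen}, inequality \eqref{eq:tangent} and condition \eqref{eq:buyers} for $x'$:
\begin{align*}
\mathcal W-\delta\,\mathcal U-\tfrac{k+1}{2}\delta^2\mathcal R
&\le\sum_sW_{\pi_s}\bigl((1-\delta)x_s\bigr)\le\sum_sW_{\pi'_s}\bigl((1-\delta)x_s\bigr)\\
&\le\mathcal R'+(1-\delta)\sum_sU_{\pi'_s}(x_s;x'_s)\le\mathcal W'-\delta\,\mathcal U' .
\end{align*}
Therefore $\mathcal U'\le\mathcal U+mW(1)/\delta+\frac{k+1}{2}\delta\mathcal R$. By \eqref{eq:devrev}, the deviation earns the firm at least
\[
m\,\opt-\frac mS\Bigl(\mathcal U+\frac{mW(1)}{\delta}+\frac{k+1}{2}\,\delta\,\mathcal R\Bigr).
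\]
In equilibrium the firm's expected revenue is at least the expectation of this quantity. Summing over the firms gives
\[
\E\mathcal R\ge S\cdot\opt-\E\,\mathcal U-\frac{SH}{\delta}\,W(1)-\frac{k+1}{2}\,\delta\,\E\mathcal R .
\]
Since $\E\mathcal R\le\E\mathcal R+\E\,\mathcal U=S\cdot SW$, the first claim follows. For the second, use $SW\le W(1)$ and take $\delta=\sqrt{2H/(k+1)}$.
\end{proof}

\begin{example}
The bad example of \cite{PST} has two sellers, a uniform prior and $2G$ buyers, two for each variant. It has an equilibrium with welfare $1/G$. Suppose instead that each of the $2G$ buyers privately draws the variant she wants, uniformly and independently. As $G\to\infty$ we have $\opt\to1-e^{-1}$ and $W(1)\to1-e^{-2}$. By Theorem~\ref{thm:main}, $\opt$ is attained in equilibrium. By Theorem~\ref{thm:all} with $\delta=1$, every equilibrium has welfare at least $\frac12\bigl(\opt-\frac12W(1)\bigr)$, which tends to $(1-e^{-1})^2/4>0.09$.
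\end{example}

\section{Monopoly versus Competition}\label{sec:compare}

Competition improves the buyers' information, but it leaves each auction with fewer bidders. In the full disclosure equilibrium the second effect is bounded and the first is not.

\begin{theorem}\label{thm:compare}
Fix a market structure that satisfies \eqref{eq:threshold}. Let $SW^*$ be the welfare of the full disclosure equilibrium, and let $\hat\pi$ be a revenue maximizing scheme of a monopolist.
\begin{enumerate}
\item In every market $SW^*\ge\frac dS\,W(1)\ge\frac dS\,W_{\hat\pi}(1)$, and the factor $d/S$ cannot be improved.
\item If $k=1$, then for every $L$ there is a market in which $SW^*\ge L\cdot W_{\hat\pi}(1)$ for every choice of $\hat\pi$.
\end{enumerate}
Both statements also hold when all sellers are restricted to partitions.
\end{theorem}

\begin{proof}
The function $W$ is concave and $W(0)=0$, so $SW^*=W(d/S)\ge\frac dSW(1)$. Lemma~\ref{lem:jensen} gives $W(1)\ge W_{\hat\pi}(1)$. For tightness take a single variant, which each buyer values at $1$ with probability $\varepsilon$ and at $0$ otherwise. The ratio is $w(\varepsilon d/S)/w(\varepsilon)$, which tends to $d/S$ as $\varepsilon\to0$.

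In the market of Theorem~\ref{thm:monopoly}, the first part gives $SW^*\ge\frac{d}{12S\varepsilon}\,W_{\hat\pi}(1)$. Taking $\varepsilon$ small proves the second part.
\end{proof}

In particular, suppose that there are $S\ge k+1$ independent sellers and that each buyer visits all but one of them. The possibility of being the omitted seller is enough to sustain full disclosure, and welfare is at least a fraction $1-1/S$ of the first best $W(1)$.

\section{Conclusion}\label{sec:conclusion}

With identical sellers, no reserve prices and i.i.d.\ buyers who play symmetrically, the market structure alone decides whether full disclosure is an equilibrium for all valuations. For second price auctions with one visit per buyer, the dividing line is a market share of one half.

Three questions remain open. We do not know whether Theorem~\ref{thm:unique} extends to mixed equilibria, or whether the square root in Theorem~\ref{thm:all} is necessary. Our argument also does not cover sellers who choose reserve prices along with their schemes, since a reserve can raise revenue by a dollar at a cost of less than two dollars to the buyers.

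\end{document}
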